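\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{exmp}[theorem]{Example}

\newcommand{\mi}{\{\hspace{-0.55ex}[\,}
\newcommand{\md}{\,]\hspace{-0.55ex}\}}
\newcommand{\den}[1]{[\![#1]\!]}
\newcommand{\code}[1]{\ulcorner #1\urcorner}
\newcommand{\leqc}{\sqsubseteq}
\newcommand{\eqc}{\approx_{\mathcal C}}
\newcommand{\PP}{\mathcal P}
\newcommand{\KK}{\mathcal K}
\newcommand{\Mset}{\mathit{Mset}}
\newcommand{\Set}{\mathit{Set}}
\newcommand{\Bool}{\mathit{Bool}}
\newcommand{\True}{\mathit{True}}
\newcommand{\rung}{\mathrm{top}}

\title{Determinism Has No Effective Syntax\\ for Lazy Multisets of Pairs}
\author{Claude}
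\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The framework ACRWL of Arenas-S\'anchez and Rodr\'{\i}guez-Artalejo combines
lazy non-deterministic functions with algebraic data constructors. Whether a
function is deterministic is undecidable, and one relies on sufficient
conditions. We ask whether such a condition can accept at least one program
for each definable deterministic function. For functions from multisets of
Boolean pairs to multisets of Boolean pairs, we prove that no recursively
enumerable condition can, even with an oracle for the halting problem. Hence
no effective deterministic language defines all these lazy functions. We also
classify the first-order function types over free datatypes, sets and
multisets, for ground types with finitely many component types, all
inhabited. The obstruction occurs exactly when both the argument type and the
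result type contain multisets whose elements may contain a constructor of
arity at least two. In every other case, including arbitrarily nested sets, a
decidable condition suffices.
\end{abstract}

\section{Introduction}

Functional logic languages admit overlapping rewrite rules, so a defined
symbol need not denote a single-valued function. The usual way to guarantee
that it does is a syntactic restriction on programs, such as the
non-ambiguity conditions of \cite{GHR93}. Any decidable restriction of this
kind rejects some deterministic \emph{programs}. One may still hope that it
loses no deterministic \emph{function}, because a rejected program might be
replaced by an equivalent one that is accepted. A classical result supports
this hope: PCF, extended with two parallel primitives, is deterministic and
defines all computable elements of its Scott domains \cite{Plo77}.

Arenas-S\'anchez and Rodr\'{\i}guez-Artalejo \cite{AR01} extended the
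rewriting logic CRWL \cite{GHLR99} to a framework, ACRWL, in which data
constructors may obey equations. Their main examples are sets and multisets,
and they single out multisets as the instance to be implemented. After their
Theorem~5.10 they define determinism for ACRWL, note that it is undecidable,
and refer to decidable sufficient conditions. The present paper determines
how good such conditions can be for sets and multisets.

The difficulty is visible in a small program on multisets of Boolean pairs.
Here $\mathit{om}$ is an expression whose evaluation diverges:
\[
\begin{array}{l}
\mathit{pick}(\mi(\True,y)\mid\mathit{zs}\md)\to
   \mi(\True,\mathit{om})\mid\mathit{om}\md\\[2pt]
\mathit{pick}(\mi(x,\True)\mid\mathit{zs}\md)\to
   \mi(\mathit{om},\True)\mid\mathit{om}\md
\end{array}
\]
When both rules apply, a deterministic function must deliver a result that
extends both partial results. We might try to add rules for this overlap.
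There are two minimal ways for an argument to match both patterns: it may
contain $(\True,\True)$, or it may contain a separate witness for each
pattern. If we add two rules that again return what they have matched, these
overlap in two new minimal ways, and so on forever. Thus two rules start an
infinite sequence of obligations, and each obligation leaves a binary choice
of result. We will use these choices to diagonalize.

Call a set of deterministic programs of type $\sigma\to\tau$ a
\emph{criterion}, and call it \emph{complete} if every deterministic program
of that type is equivalent to one of its members. We consider ground types
over free datatypes, sets and multisets that have finitely many component
types, all inhabited. Such a type is \emph{wild} if it contains multisets
whose elements may contain a constructor of arity at least two, and
\emph{tame} otherwise. Our results are the following.
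\begin{itemize}
\item If $\sigma$ and $\tau$ are wild, no complete criterion is recursively
enumerable (r.e.), or even $\Sigma^0_2$ (Theorem~\ref{thm:neg}). This is
optimal in the arithmetical hierarchy, since determinism itself is $\Pi^0_2$.
\item For multisets of Boolean pairs, the lower bound persists if the
replacement program only has to preserve the results on finite, fully defined
arguments and the two partial results of $\mathit{pick}$
(Theorem~\ref{thm:total}). With one partial result in place of two, a
decidable criterion exists (Proposition~\ref{prop:one}).
\item If $\sigma$ or $\tau$ is tame, there is a decidable complete criterion
(Theorem~\ref{thm:main}). So sets, despite their non-linear idempotence axiom,
behave better than multisets in this respect.
\end{itemize}
The lower bound does not depend on the syntax of ACRWL. It applies to every
effective deterministic language over the same partial data, whatever its
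type system or parallel primitives (Corollary~\ref{cor:lang}).

The closest earlier work is in domain theory. The order pattern behind
$\mathit{pick}$ is Plotkin's infinite ladder, a standard example of a domain
that is not bifinite \cite{Plo76}. Smyth \cite{Smy83} proved that an
$\omega$-algebraic domain with an $\omega$-algebraic function space must be
bifinite, and Spreen \cite{Spr05} gave an effective version of this theorem.
These results concern the compact elements of a function space. Our question
is whether its computable elements can be enumerated by any means, with or
without a basis. For effectively bifinite domains, enumeration by chains of
finite functions is standard (see \cite{Smy77,Spr05} for the background), and
Section~\ref{sec:tame} borrows this method. What has to be added is that tame
types admit it, and that it still works when one of the two types is wild.

There is also related work on collections in databases. Orders on bags given
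by injections and bijections appear in \cite{LW95}. Well-definedness of
structural recursion on sets and bags is undecidable \cite{BS91}, but
undecidability does not exclude a complete language, as the computable generic
queries show \cite{CH80}. We take the expression ``effective syntax'' from
\cite{ST99}, where a diagonal argument shows that finite queries over certain
infinite structures have none. We know of no earlier result of this kind for
determinism of lazy programs.

Section~\ref{sec:terms} describes the types and their approximation order.
Section~\ref{sec:programs} introduces criteria and characterizes the definable
functions. Section~\ref{sec:wild} proves the lower bounds,
Section~\ref{sec:tame} completes the classification, and
Section~\ref{sec:conc} concludes. The proofs of four auxiliary lemmas are given
in the Appendix.

\section{Types, Partial Terms and Approximation}
\label{sec:terms}

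We fix finitely many free polymorphic datatypes, declared as in ML, together
with $\Set(\alpha)$ and $\Mset(\alpha)$. The latter two are the
\emph{collection types}. Each has a constant for the empty collection and a
binary constructor that adds an element. The set $\mathcal C$ of axioms is
that of \cite[Example~2.3(1)]{AR01}:
\[
\mi x,y\mid z\md\approx\mi y,x\mid z\md,\qquad
\{x,y\mid z\}\approx\{y,x\mid z\},\qquad
\{x,x\mid z\}\approx\{x\mid z\}.
\]

A ground type \emph{reaches} itself and all types reached by the argument
types of its constructors. Throughout the paper, \emph{type} means a ground
type that reaches finitely many types, each of which has a ground constructor
term.

\begin{definition}[Wild and tame types]
A type is \emph{unary} if it reaches no type that has a constructor of arity
at least two. A type is \emph{wild} if it reaches some $\Mset(\rho)$ with
$\rho$ not unary. Otherwise it is \emph{tame}.
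\end{definition}

\begin{exmp}
$\Bool$ and the Peano numbers $\mathit{Nat}$ are unary, so
$\Mset(\mathit{Nat})$ is tame. Every type built from free datatypes and sets
alone is tame, even with recursion through $\Set$. The types
\[
B=\Mset(\mathit{Pair}(\Bool,\Bool))
\]
and $\Mset(\Mset(\Bool))$ are wild. So is the type $\Mset(\mathit{Fact})$ of
situations in the planning program of \cite[Example~3.3]{AR01}.
\end{exmp}

\emph{Partial terms} are built from variables, constructors and the undefined
value $\bot$. A term is \emph{total} if $\bot$ does not occur in it. We write
$D_\sigma$ for the set of ground partial terms of type $\sigma$, and $|t|$ for
the number of occurrences in $t$ of constructors other than $\bot$. Only
finitely many members of $D_\sigma$ have a given size.

We write $t\leqc s$ for the relation $s\sqsupseteq_{\mathcal C}t$ of
\cite[Definition~2.5]{AR01}. It is the least preorder on partial terms that is
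compatible with the constructors, has $\bot$ as a least element, contains all
instances of the two permutation axioms, and satisfies
\[
\{t,t\mid r\}\leqc\{t\mid r\}\ \text{ for all $t,r$},\qquad
\{t\mid r\}\leqc\{t,t\mid r\}\ \text{ for total $t$ and all $r$}.
\]
The associated equivalence is $\eqc$. Order-theoretic notions are understood
modulo $\eqc$. \emph{Total terms are maximal}: if $t$ is total and $t\leqc s$,
then $s$ is total and $s\eqc t$ \cite[Proposition~2.6(c)]{AR01}.

When we write $\{t_1,\dots,t_n\mid t_0\}$ with $n\ge0$, the \emph{tail} $t_0$
is not headed by the binary set constructor. The same convention applies to
multisets. A collection in $D_\sigma$ is \emph{open} if its tail is $\bot$,
and \emph{closed} if its tail is the empty collection. A set is
\emph{reduced} if no two of its total elements are equivalent. Deleting
repetitions of total elements turns any set into an equivalent reduced one.

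\begin{lemma}[Characterization of approximation]
\label{lem:order}
The following hold for arbitrary partial terms.
\begin{itemize}
\item[(a)] If $t\leqc s$, then $t=\bot$ or $t$ and $s$ have the same root
symbol. For a free constructor $c$, we have
$c(t_1,\dots,t_n)\leqc c(s_1,\dots,s_n)$ iff $t_j\leqc s_j$ for all $j$.
\item[(b)] $\mi t_1,\dots,t_n\mid t_0\md\leqc\mi s_1,\dots,s_m\mid s_0\md$ iff
$t_0\leqc s_0$ and there is an injective map
$h:\{1,\dots,n\}\to\{1,\dots,m\}$ such that $t_j\leqc s_{h(j)}$ for all $j$,
and $h$ is onto if $t_0\ne\bot$.
\item[(c)] For sets, the condition in (b) without injectivity is sufficient.
It is necessary when the set on the right is reduced.
\end{itemize}
In particular, $\leqc$ is decidable.
\end{lemma}

The next lemma extracts from any upper bound a small and well-typed one.

\begin{lemma}[Small upper bounds]
\label{lem:small}
If $t^1,\dots,t^k\in D_\sigma$ lie below a partial term $x$, then they have an
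upper bound $x'\in D_\sigma$ with $x'\leqc x$ and
$|x'|\le|t^1|+\dots+|t^k|$.
\end{lemma}

Both lemmas are proved in the Appendix.

\section{Programs and Determinism Criteria}
\label{sec:programs}

A \emph{program of type $\sigma\to\tau$} is a well-typed, strongly regular
ACRWL program with axioms $\mathcal C$ and a distinguished \emph{main
function} $g:\sigma\to\tau$. It may declare further free datatypes and
auxiliary functions. Its rules have the form
$f(t_1,\dots,t_n)\to r\Leftarrow C$, where the patterns form a linear tuple
containing all variables of $r$, and $C$ is a list of conditions $e==e'$.

If $e\to_\PP t$ for a partial term $t$, we call $t$ a \emph{value} of $e$. By
\cite[Definition~4.1 and Theorem~4.3]{AR01}, values are described inductively
as follows.
\begin{itemize}
\item The values of a partial term are the terms below it.
\item For a constructor $c$, the values of $c(e_1,\dots,e_n)$ are the terms
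below some $c(t_1,\dots,t_n)$, where each $t_i$ is a value of $e_i$.
\item The values of a call $f(e_1,\dots,e_n)$ are $\bot$ and the values of
$r$, for each instance $f(t_1,\dots,t_n)\to r\Leftarrow C$ of a rule by
partial terms such that each $t_i$ is a value of $e_i$ and $C$ holds. A
condition $e==e'$ holds if its two sides have a common total value.
\end{itemize}
For $s\in D_\sigma$, all values of $g(s)$ belong to $D_\tau$, by type
preservation \cite[Theorem~4.11]{AR01}.

\begin{definition}[Mappings and criteria]
A \emph{mapping} is a relation $F\subseteq D_\sigma\times D_\tau$ such that
each set $F(s)=\{t\mid(s,t)\in F\}$ contains $\bot$ and is downward closed,
and $s\leqc s'$ implies $F(s)\subseteq F(s')$. It is \emph{deterministic} if
each $F(s)$ is directed. A program $\PP$ denotes the mapping
\[
\den\PP=\{(s,t)\in D_\sigma\times D_\tau\mid g(s)\to_\PP t\},
\]
and is called deterministic if $\den\PP$ is. A \emph{criterion} for
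$\sigma\to\tau$ is a set $\KK$ of deterministic programs of that type. It is
\emph{complete} if for each deterministic program $\PP$ of that type there is
$\PP'\in\KK$ with $\den{\PP'}=\den\PP$.
\end{definition}

Only the main function has to be deterministic. The relation $\den\PP$ is
r.e.\ uniformly in $\PP$. Hence the set of all deterministic programs is a
complete criterion of complexity $\Pi^0_2$. The following converse, proved in
the Appendix, lets us construct mappings in place of programs.

\begin{lemma}[Definability]
\label{lem:def}
From an index of an r.e.\ mapping $F$ one can compute a program $\PP$ with
$\den\PP=F$. Moreover, for every partial term $x$, the set of values of $g(x)$
is $\bigcup\{F(s)\mid s\in D_\sigma,\ s\leqc x\}$.
\end{lemma}

In \cite{AR01}, determinism requires directedness at all partial terms,
including non-ground and ill-typed ones. If $F$ is deterministic, the program
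of Lemma~\ref{lem:def} has this stronger property, since
$\{s\in D_\sigma\mid s\leqc x\}$ is directed by Lemma~\ref{lem:small}. All
programs constructed below come from Lemma~\ref{lem:def}. Our results
therefore hold for either notion of determinism.

\section{Incompleteness for Wild Types}
\label{sec:wild}

We first isolate the order pattern that arose for $\mathit{pick}$ and find it
in every wild type. We then diagonalize along it.

\subsection{Ladders}

\begin{definition}[Ladder]
A \emph{ladder} in $D_\sigma$ is a computable family of \emph{rungs}
$p_n^i\in D_\sigma$, with \emph{level} $n\in\mathbb N$ and $i\in\{0,1\}$, such
that for all $n$ and all $x\in D_\sigma$:
\begin{itemize}
\item[(L1)] $p_n^0$ and $p_n^1$ are incomparable;
\item[(L2)] $x$ is above both rungs of level $n$ iff it is above some rung of
level $n+1$;
\item[(L3)] $x$ is above only finitely many rungs.
\end{itemize}
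\end{definition}

By (L2), each rung is above all rungs of lower level. If $x$ is above some
rung, then (L3) gives a highest level at which this happens. By (L2), exactly
one rung of that level is below $x$. We call it $\rung(x)$. It is the greatest
rung below $x$, and it can be computed by inspecting the levels in order. By
(L1) and (L2), $\rung(p_n^i)=p_n^i$.

\begin{lemma}[Ladders of multisets]
\label{lem:mladder}
Let $a_0,a_1\in D_\rho$ be incomparable, and suppose that they have exactly
one common upper bound $a$, up to $\eqc$. Write $a^k$ for $k$ copies of $a$.
Then
\[
p_{2k}^i=\mi a^k,a_i\mid\bot\md,\qquad
p_{2k+1}^0=\mi a^k,a_0,a_1\mid\bot\md,\qquad
p_{2k+1}^1=\mi a^{k+1}\mid\bot\md
\]
is a ladder in $D_{\Mset(\rho)}$.
\end{lemma}

\begin{proof}
Given a multiset $x$, let $m$ count its elements equivalent to $a$. Let $m_i$
count its other elements that lie above $a_i$. These three groups of elements
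are disjoint. Lemma~\ref{lem:order}(b) gives
\[
\begin{array}{lcl}
p_{2k}^i\leqc x &\iff& m\ge k+1,\ \text{ or }\ m=k\text{ and }m_i\ge1;\\[3pt]
p_{2k+1}^1\leqc x &\iff& m\ge k+1;\\[3pt]
p_{2k+1}^0\leqc x &\iff& m\ge k+2,\ \text{ or }\ m=k+1\text{ and }m_0+m_1\ge1,\\
 && \text{or }\ m=k\text{ and }m_0,m_1\ge1.
\end{array}
\]
For $n=2k$, both sides of (L2) say that $m\ge k+1$, or that $m=k$ and
$m_0,m_1\ge1$. For $n=2k+1$, both say that $m\ge k+2$, or that $m=k+1$ and
$m_0+m_1\ge1$. Taking rungs for $x$ in the table gives (L1). Finally, no rung
of level greater than $2m+1$ is below $x$, which gives (L3).
\end{proof}

\begin{lemma}[Existence of ladders]
\label{lem:ladder}
If $\sigma$ is wild, then $D_\sigma$ contains a ladder.
\end{lemma}

\begin{proof}
Whenever a type $\rho_1$ reaches a type $\rho_2$, there is a context $E$ of
type $\rho_1$, with a hole of type $\rho_2$, such that
\begin{itemize}
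\item[(i)] $E[t]\leqc E[t']$ iff $t\leqc t'$;
\item[(ii)] each $x\in D_{\rho_1}$ above $E[\bot]$ is equivalent to $E[t]$
for some $t\in D_{\rho_2}$.
\end{itemize}
Indeed, by Lemma~\ref{lem:order} and maximality of total terms, (i) and (ii)
hold for the closed singletons $\{\Box\}$ and $\mi\Box\md$, and for
$c(u_1,\dots,\Box,\dots,u_r)$ with $c$ free and the $u_j$ ground and total.
Both properties are preserved by composition of contexts.

Let $\sigma$ reach $\Mset(\rho)$, and let $\rho$ reach a type $\rho'$ with a
constructor $c$ of arity $r\ge2$. Choose ground total arguments
$u_1,\dots,u_r$ for $c$, taking $u_2$ empty if $\rho'$ is a collection type.
The terms
\[
c(u_1,\bot,u_3,\dots,u_r)\qquad\text{and}\qquad c(\bot,u_2,u_3,\dots,u_r)
\]
are incomparable, and $c(u_1,\dots,u_r)$ is their only common upper bound. For
free $c$ this follows from Lemma~\ref{lem:order}(a). For collections, a term
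above the second one is equivalent to a closed singleton, and the first one
forces its element to be equivalent to $u_1$.

A context satisfying (i) and (ii) carries these three terms to terms
$a_0,a_1,a\in D_\rho$ as required by Lemma~\ref{lem:mladder}. A second such
context carries the resulting ladder to a ladder in $D_\sigma$.
\end{proof}

\subsection{Diagonalization}

Fix ladders $p_n^i$ in $D_\sigma$ and $q_n^i$ in $D_\tau$. Let $\oplus$ denote
addition modulo~$2$. For a sequence $\beta:\mathbb N\to\{0,1\}$, define
$f_\beta:D_\sigma\to D_\tau$ by
\[
f_\beta(x)=
\begin{cases}
q_n^{\,i\oplus\beta(n)} & \text{if }\rung(x)=p_n^i,\\
\bot & \text{if no rung is below $x$.}
\end{cases}
\]
This function is monotonic for every $\beta$: when $x$ grows, its top rung
either stays the same or moves to a higher level. If $\beta$ is computable,
then
\[
F_\beta=\{(s,t)\in D_\sigma\times D_\tau\mid t\leqc f_\beta(s)\}
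\]
is an r.e.\ deterministic mapping.

We say that a program $\PP$ \emph{starts} if $(p_0^0,q_0^0)$ and
$(p_0^1,q_0^1)$ belong to $\den\PP$. This is an r.e.\ property. The point of
the next proof is that, once a deterministic program has started, we can wait
for its answers at higher levels without risk of waiting forever.

\begin{lemma}[Diagonal lemma]
\label{lem:diag}
Let $\KK$ be a $\Sigma^0_2$ criterion for $\sigma\to\tau$. There is a
computable $\beta$ with $\beta(0)=0$ such that, for every $\PP\in\KK$ that
starts, there are $n$ and $i$ with
\[
\bigl(p_n^i,\ q_n^{\,1\oplus i\oplus\beta(n)}\bigr)\in\den\PP .
\]
\end{lemma}

\begin{proof}
Choose a decidable $R$ such that $\PP\in\KK$ iff
$\exists w\,\forall k\,R(\PP,w,k)$. Effectively enumerate, as $(\PP_m,w_m)$ for
$m\ge1$, all pairs consisting of a program that starts and a natural number.
Such programs exist by Lemma~\ref{lem:def}. To compute $\beta(m)$ for $m\ge1$,
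run the following two procedures in parallel and take the first output.
\begin{itemize}
\item[(A)] For $n=1,\dots,m$ in turn, do the following. For each
$i\in\{0,1\}$, enumerate $\den{\PP_m}$ until a pair $(p_n^i,q_n^j)$ appears,
and put $j(n,i)=j$. If $j(n,0)=j(n,1)$, stop with output $0$. If all $m$ rounds
end without stopping, output $1\oplus j(m,0)$.
\item[(B)] Search for $k$ with $\neg R(\PP_m,w_m,k)$. If one is found, output
$0$.
\end{itemize}

We claim that (A) terminates if $\PP_m$ is deterministic. Put $j(0,i)=i$. On
entering round $n$, we know that $\den{\PP_m}$ contains the two pairs
$(p_{n-1}^i,q_{n-1}^{j(n-1,i)})$, and that $j(n-1,0)\neq j(n-1,1)$. Each
$p_n^i$ is above both $p_{n-1}^0$ and $p_{n-1}^1$. Hence
$\den{\PP_m}(p_n^i)$ contains both $q_{n-1}^0$ and $q_{n-1}^1$. Being directed,
it contains a common upper bound of them. By (L2) and downward closure, it
contains $q_n^0$ or $q_n^1$. So both searches in round $n$ succeed, which
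proves the claim.

If (B) does not terminate, then $\PP_m\in\KK$, so $\PP_m$ is deterministic and
(A) terminates. Thus $\beta$ is total and computable.

Now let $\PP\in\KK$ start. Choose $m$ such that $\PP_m=\PP$ and
$\forall k\,R(\PP,w_m,k)$. Then $\beta(m)$ is the output of (A). If (A) stopped
because $j(n,0)=j(n,1)$, this common value equals $1\oplus i\oplus\beta(n)$ for
one of the two values of $i$. Otherwise $j(m,0)=1\oplus\beta(m)$, and we take
$n=m$ and $i=0$.
\end{proof}

\begin{theorem}[Incompleteness]
\label{thm:neg}
If $\sigma$ and $\tau$ are wild, no $\Sigma^0_2$ criterion for
$\sigma\to\tau$ is complete.
\end{theorem}

\begin{proof}
Take ladders from Lemma~\ref{lem:ladder}. Given $\KK$, take $\beta$ from
Lemma~\ref{lem:diag}. By Lemma~\ref{lem:def}, some deterministic program
denotes $F_\beta$. Suppose that $\den\PP=F_\beta$ with $\PP\in\KK$. Since
$\beta(0)=0$, the program $\PP$ starts. Lemma~\ref{lem:diag} then gives $n,i$
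with
$q_n^{1\oplus i\oplus\beta(n)}\leqc f_\beta(p_n^i)=q_n^{i\oplus\beta(n)}$,
contradicting (L1).
\end{proof}

\begin{corollary}[No universal deterministic language]
\label{cor:lang}
Let $\sigma$ and $\tau$ be wild. Consider any language with an r.e.\ set of
programs, each of which denotes a deterministic mapping from $\sigma$ to
$\tau$ that is r.e.\ uniformly in the program. Then some deterministic ACRWL
program of type $\sigma\to\tau$ has no equivalent in that language.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:def} translates the language into an r.e.\ criterion, to which
Theorem~\ref{thm:neg} applies.
\end{proof}

In particular, requiring a proof of determinism does not help. For every sound
r.e.\ theory of arithmetic, there is a definable deterministic function on
$B$ none of whose programs is provably deterministic in that theory.

One might suspect that completeness asks too much, since it fixes the behaviour
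on all partial arguments. For the type $B$, two partial arguments already
suffice. Consider the two statements realized by $\mathit{pick}$:
\begin{equation}
\label{eq:lazy}
\begin{array}{l}
g(\mi(\True,\bot)\mid\bot\md)\to\mi(\True,\bot)\mid\bot\md,\\[2pt]
g(\mi(\bot,\True)\mid\bot\md)\to\mi(\bot,\True)\mid\bot\md.
\end{array}
\end{equation}

\begin{theorem}[Incompleteness on total arguments]
\label{thm:total}
For every $\Sigma^0_2$ criterion $\KK$ for $B\to B$ there is a deterministic
program $\mathcal Q$ such that:
\begin{itemize}
\item[(a)] $\mathcal Q$ satisfies \eqref{eq:lazy} and has a total value at
every total argument in $D_B$;
\item[(b)] for each $\PP\in\KK$ that satisfies \eqref{eq:lazy}, there are
total terms $s,t$ with $(s,t)\in\den{\mathcal Q}\setminus\den\PP$.
\end{itemize}
\end{theorem}

\begin{proof}
Use the ladder of Lemma~\ref{lem:mladder} on both sides, with
$a_0=(\True,\bot)$ and $a_1=(\bot,\True)$. A program starts iff it satisfies
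\eqref{eq:lazy}. Take $\beta$ from Lemma~\ref{lem:diag}.

If $r$ is a rung or $\bot$, obtain a total term $\overline r$ above $r$ by
replacing its tail by $\mi\md$ and every other $\bot$ by $\mathit{False}$. This
preserves the counts $m,m_0,m_1$ in the proof of Lemma~\ref{lem:mladder}. Hence
$r$ and $\overline r$ are above the same rungs. Let
$f(x)=\overline{f_\beta(x)}$ for total $x$, and $f(x)=f_\beta(x)$ otherwise.
The function $f$ is computable, and it is monotonic because total terms are
maximal. Lemma~\ref{lem:def} gives a program $\mathcal Q$ that denotes
$\{(s,t)\mid t\leqc f(s)\}$, and (a) holds.

For (b), take $n,i$ from Lemma~\ref{lem:diag} and put $j=i\oplus\beta(n)$,
$s=\overline{p_n^i}$ and $t=\overline{p_n^j}=f(s)$. By monotonicity,
$p_n^{1\oplus j}\in\den\PP(s)$. If also $t\in\den\PP(s)$, then directedness and
maximality of $t$ give $p_n^{1\oplus j}\leqc t$. This implies
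$p_n^{1\oplus j}\leqc p_n^j$, contradicting (L1).
\end{proof}

\section{Completeness for Tame Types}
\label{sec:tame}

We now construct a decidable criterion for every pair of types, and prove it
complete when one of them is tame. Its programs accumulate finite tables,
checking each one before using it.

\begin{definition}[Coherent tables]
A \emph{table} is a finite set $T\subseteq D_\sigma\times D_\tau$. Put
$T[x]=\{t\mid(s,t)\in T,\ s\leqc x\}$. The table is \emph{coherent} if, for
every $x\in D_\sigma$, the set $T[x]$ is empty or has a greatest element. A
mapping $F$ is \emph{tabular} if every finite subset of $F$ is contained in a
coherent table $T\subseteq F$.
\end{definition}

\begin{prop}[A decidable criterion]
\label{prop:crit}
For all types $\sigma,\tau$ there is a decidable criterion
$\KK_{\sigma,\tau}$ that contains a program for every r.e.\ tabular mapping.
\end{prop}

\begin{proof}
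Coherence is decidable. Indeed, given $x$, apply Lemma~\ref{lem:small} to the
first components of $T$ that lie below $x$. This gives $x'$ with $T[x']=T[x]$
and $|x'|\le\sum_{(s,t)\in T}|s|$. So finitely many arguments have to be
checked.

Let $W_e$ be the $e$-th r.e.\ subset of $D_\sigma\times D_\tau$, enumerated as
$z_0,z_1,\dots$. Put $T_0=\emptyset$. Given $T_k$, wait for $z_k$ and search for
a coherent table $T_{k+1}$ with
$T_k\cup\{z_k\}\subseteq T_{k+1}\subseteq W_e$. If the wait or the search never
ends, the sequence stops at $T_k$. Let $F_e(x)$ be the downward closure of
$\{\bot\}\cup\bigcup_kT_k[x]$. Then $F_e$ is a mapping, r.e.\ uniformly in $e$.
It is deterministic because the $T_k$ form a chain of coherent tables. If $W_e$
is a tabular mapping, every search succeeds and $F_e=W_e$.

Compute a program $\PP_e$ for $F_e$ by Lemma~\ref{lem:def}, and pad it with
unused rules so that its length exceeds $e$. The set
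$\KK_{\sigma,\tau}=\{\PP_e\mid e\in\mathbb N\}$ is then decidable.
\end{proof}

This criterion shows that Theorem~\ref{thm:total} needs both statements in
\eqref{eq:lazy}.

\begin{prop}[One approximation statement]
\label{prop:one}
Let $\mathcal Q$ be a deterministic program of type $\sigma\to\tau$, and let
$(s_0,t_0)\in\den{\mathcal Q}$. Some $\PP\in\KK_{\sigma,\tau}$ satisfies
$(s_0,t_0)\in\den\PP$ and $\den\PP(s)=\den{\mathcal Q}(s)$ for all total
$s\in D_\sigma$.
\end{prop}

\begin{proof}
Let $F$ be the least mapping that contains $(s_0,t_0)$ and all pairs of
$\den{\mathcal Q}$ with total first component. It is r.e.\ and agrees with
$\den{\mathcal Q}$ on total arguments. It remains to show that $F$ is tabular.

Let $T\subseteq F$ be finite, with $(s_0,t_0)\in T$. For each total first
component $s$ of $T$, up to $\eqc$, add a pair $(s,t)$ where $t\in F(s)$ is an
upper bound of $T[s]$. Call the result $T'$. If $x$ is equivalent to one of
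these $s$, the corresponding $t$ is greatest in $T'[x]$. For any other $x$, only
pairs with non-total first component contribute to $T'[x]$. Then $t_0$ is
greatest in $T'[x]$ if $s_0\leqc x$, and $T'[x]\subseteq\{\bot\}$ otherwise.
\end{proof}

To prove tabularity in general, we cut terms down to a manageable set. A
\emph{projection} of $D_\sigma$ is a monotonic function
$\pi:D_\sigma\to D_\sigma$ with $\pi(x)\leqc x$ and $\pi(\pi(x))\eqc\pi(x)$. It
\emph{fixes} $s$ if $\pi(s)\eqc s$. Note that
\begin{equation}
\label{eq:proj}
\text{if $\pi$ fixes $s$, then}\quad s\leqc x\iff s\leqc\pi(x).
\end{equation}
Recall that a preorder is a \emph{well-quasi-order} if each subset $U$ has a
finite subset $U_0$ such that every member of $U$ is above a member of $U_0$.
The following lemma is proved in the Appendix.

\begin{lemma}[Projection lemma]
\label{lem:proj}
For every type $\sigma$ and every finite $A\subseteq D_\sigma$, there is a
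projection of $D_\sigma$ that fixes all members of $A$ and has a
well-quasi-ordered image. If $\sigma$ is tame, the image can be taken finite
modulo $\eqc$.
\end{lemma}

\begin{lemma}[Tabularity]
\label{lem:tab}
If $\sigma$ or $\tau$ is tame, every deterministic mapping
$F\subseteq D_\sigma\times D_\tau$ is tabular.
\end{lemma}

\begin{proof}
Let $T_0\subseteq F$ be finite. By Lemma~\ref{lem:proj}, choose a projection
$\pi$ of $D_\sigma$ that fixes the first components of $T_0$. Let $I$ be its
image. We identify equivalent terms.

Suppose that $\sigma$ is tame, so that we may take $I$ finite. Proceed upwards
through $I$. For each $u\in I$, choose $v(u)\in F(u)$ above all $v(u')$ with
$u'\in I$ strictly below $u$, and above all $t$ with $(u,t)\in T_0$. This is
possible because these finitely many terms belong to the directed set $F(u)$.
Put $T=T_0\cup\{(u,v(u))\mid u\in I\}$. By \eqref{eq:proj}, $v(\pi(x))$ is the
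greatest element of $T[x]$.

Suppose instead that $\tau$ is tame. Choose a projection $\pi'$ of $D_\tau$
with finite image $J$ that fixes the second components of $T_0$. For each
$u\in I$, the finite set $F(u)\cap J$ has an upper bound $t\in F(u)$. By
\eqref{eq:proj}, $\pi'(t)$ is the greatest element of $F(u)\cap J$; call it
$v(u)$. For $w\in J$, put $U^w=\{u\in I\mid w\in F(u)\}$. Since $I$ is
well-quasi-ordered, there is a finite $U^w_0\subseteq U^w$ such that each
member of $U^w$ is above a member of $U^w_0$. Put
\[
T=T_0\cup\{(u,w)\mid w\in J,\ u\in U^w_0\}\subseteq F .
\]
By \eqref{eq:proj}, $T[x]\subseteq F(\pi(x))\cap J$. Moreover, for
$w=v(\pi(x))$ we have $\pi(x)\in U^w$, and hence $w\in T[x]$. So $w$ is the
greatest element of $T[x]$.
\end{proof}

\begin{theorem}[Classification]
\label{thm:main}
For types $\sigma,\tau$ as in Section~\ref{sec:terms}, the following statements
are equivalent:
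\begin{itemize}
\item[(1)] there is a decidable complete criterion for $\sigma\to\tau$;
\item[(2)] there is a $\Sigma^0_2$ complete criterion for $\sigma\to\tau$;
\item[(3)] $\sigma$ or $\tau$ is tame.
\end{itemize}
\end{theorem}

\begin{proof}
(1)$\Rightarrow$(2) is immediate, and (2)$\Rightarrow$(3) is
Theorem~\ref{thm:neg}. For (3)$\Rightarrow$(1), combine Lemma~\ref{lem:tab}
with Proposition~\ref{prop:crit}.
\end{proof}

\section{Conclusions}
\label{sec:conc}

For the types considered here, we have determined when a decidable sufficient
condition for determinism can preserve the expressive power of ACRWL
(Theorem~\ref{thm:main}). It can for free datatypes, sets and multisets of
unary data. It cannot when multisets of structured elements occur in both the
argument and the result, and then no effective change of language helps
(Corollary~\ref{cor:lang}). The obstruction comes from laziness. It is absent
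when only total arguments matter (Proposition~\ref{prop:one}), and for
multisets of Boolean pairs it appears once two partial results must also be
preserved (Theorem~\ref{thm:total}).

Two questions remain. Our complete criteria are normal forms, and we have not
shown that a local condition on overlapping rules is complete for sets. Also,
the classification covers only the set and multiset axioms. We do not know a
corresponding characterization for arbitrary strongly regular axioms.

\begin{thebibliography}{99}

\bibitem{AR01}
P.~Arenas-S\'anchez and M.~Rodr\'{\i}guez-Artalejo.
A general framework for lazy functional logic programming with algebraic
polymorphic types.
\emph{Theory and Practice of Logic Programming} 1(2), 2001.
arXiv:cs/0404050, whose numbering we follow.

\bibitem{BS91}
V.~Breazu-Tannen and R.~Subrahmanyam.
Logical and computational aspects of programming with sets/bags/lists.
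In \emph{Proc.\ ICALP}, LNCS 510, 1991.

\bibitem{CH80}
A.~K. Chandra and D.~Harel.
Computable queries for relational data bases.
\emph{Journal of Computer and System Sciences} 21(2), 1980.

\bibitem{GHLR99}
J.~C. Gonz\'alez-Moreno, M.~T. Hortal\'a-Gonz\'alez, F.~J. L\'opez-Fraguas and
M.~Rodr\'{\i}guez-Artalejo.
An approach to declarative programming based on a rewriting logic.
\emph{Journal of Logic Programming} 40(1), 1999.

\bibitem{GHR93}
J.~C. Gonz\'alez-Moreno, M.~T. Hortal\'a-Gonz\'alez and
M.~Rodr\'{\i}guez-Artalejo.
On the completeness of narrowing as the operational semantics of functional
logic programming.
In \emph{Proc.\ CSL'92}, LNCS 702, 1993.

\bibitem{Hig52}
G.~Higman.
Ordering by divisibility in abstract algebras.
\emph{Proceedings of the London Mathematical Society} (3) 2, 1952.

\bibitem{LW95}
L.~Libkin and L.~Wong.
On representation and querying incomplete information in databases with bags.
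\emph{Information Processing Letters} 56(4), 1995.

\bibitem{Plo76}
G.~D. Plotkin.
A powerdomain construction.
\emph{SIAM Journal on Computing} 5(3), 1976.

\bibitem{Plo77}
G.~D. Plotkin.
LCF considered as a programming language.
\emph{Theoretical Computer Science} 5(3), 1977.

\bibitem{Smy77}
M.~B. Smyth.
Effectively given domains.
\emph{Theoretical Computer Science} 5(3), 1977.

\bibitem{Smy83}
M.~B. Smyth.
The largest cartesian closed category of domains.
\emph{Theoretical Computer Science} 27, 1983.

\bibitem{Spr05}
D.~Spreen.
The largest Cartesian closed category of domains, considered constructively.
\emph{Mathematical Structures in Computer Science} 15(2), 2005.

\bibitem{ST99}
A.~P. Stolboushkin and M.~A. Taitslin.
Finite queries do not have effective syntax.
\emph{Information and Computation} 153(1), 1999.

\end{thebibliography}

\appendix

\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:order}]
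Item (a) follows by induction on derivations, since both sides of each axiom
have the same root and this root is not free.

For sufficiency in (b) and (c), start from the collection on the right.
Permute its elements, duplicating them as needed in the case of sets, so that
it begins with $s_{h(1)},\dots,s_{h(n)}$. If $h$ is onto, we can arrange that
the remainder is $s_0$, and we lower it to $t_0$. Otherwise $t_0=\bot$, and we
replace the remainder by $\bot$. Finally, lower each $s_{h(j)}$ to $t_j$.

For necessity, fix one of the two binary constructors. Every partial term has a
unique presentation by elements and a tail with respect to it, possibly with no
elements. We use induction on the derivation of $t\leqc s$. For multisets we
prove the stated condition. For sets we drop the assumption that $s$ is reduced
and replace ``onto'' by \emph{covering}: each index $i$ is in the image of $h$,
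or else $s_i$ is total and equivalent to some $s_{h(j)}$. When $s$ is reduced, a
covering map is onto.

The cases $t=\bot$ and $t=s$ are immediate. An axiom for the fixed constructor
gives the evident map. In particular, the map for
$\{u\mid r\}\leqc\{u,u\mid r\}$ is covering because $u$ is total. A
compatibility step for this constructor extends the map obtained for its second
arguments. An axiom or compatibility step with another root involves no
elements, and its conclusion is the required inequality of tails.

For transitivity, let $h'$ and $h$ be the maps for $r\leqc t$ and $t\leqc s$,
and take $h\circ h'$. If the tail of $r$ is not $\bot$, neither is that of $t$,
by (a). Injectivity and surjectivity are preserved by composition. To check
covering, fix $i$, and choose $j$ such that $i=h(j)$, or $s_i$ is total and
equivalent to $s_{h(j)}$. If $j$ is in the image of $h'$, we are done.
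Otherwise $t_j$ is total and equivalent to some $t_{h'(k)}$. By maximality,
$s_i\eqc s_{h(j)}\eqc t_j\eqc s_{h(h'(k))}$, and these terms are total.

Decidability follows by recursion on the larger of the heights of the two
terms. Both reducing a set and testing the stated conditions require only
comparisons between proper subterms.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:small}]
We use induction on $\sum_i|t^i|$. Discard the $t^i$ that equal $\bot$. If none
remains, take $x'=\bot$. Otherwise they all have the same root as $x$. If this
root is free, which includes the empty collections, apply the induction
hypothesis to each argument position.

In the remaining case $x$ is a collection, which we may assume reduced if it is
a set. Lemma~\ref{lem:order} gives maps $h_i$ for $t^i\leqc x$. Keep those
elements of $x$ that lie in the image of some $h_i$. Replace each kept element
by the upper bound, given by the induction hypothesis, of all elements mapped
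to it. If some $t^i$ is closed, then every element was kept and the tail of $x$
is empty; keep this tail. Otherwise use the tail $\bot$.

The resulting term $x'$ belongs to $D_\sigma$. The sufficiency parts of
Lemma~\ref{lem:order} give $t^i\leqc x'\leqc x$. Each kept element accounts for
a different occurrence of the binary constructor in the $t^i$, and an empty
tail accounts for an empty tail of some $t^i$. Together with the induction
hypothesis, this gives the size bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:def}]
Declare a new free datatype $\mathit{Code}$. It has a constant $\mathit{Bot}$
and, for each $k$-ary constructor $c$ of a type reached by $\sigma$ or $\tau$, a
constructor $\hat c:\mathit{Code}^k\to\mathit{Code}$. For a ground partial term
$t$, obtain the total term $\code t$ by replacing $\bot$ by $\mathit{Bot}$ and
each $c$ by $\hat c$.

Turing machines can be simulated by unconditional, non-overlapping rules over
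free constructors. So from an index of $F$ we can compute rules for a function
$\mathit{test}$ such that, for ground total codes $u,v$, the call
$\mathit{test}(u,v)$ has the value $\True$ iff $(u,v)=(\code s,\code t)$ for
some $(s,t)\in F$.

Add the following rules, for each type $\rho$ reached by $\sigma$ or $\tau$ and
each of its constructors $c:(\rho_1,\dots,\rho_k)\to\rho$:
\[
\begin{array}{l}
\mathit{quote}_\rho(x)\to\mathit{Bot}\\
\mathit{quote}_\rho(c(x_1,\dots,x_k))\to
  \hat c(\mathit{quote}_{\rho_1}(x_1),\dots,\mathit{quote}_{\rho_k}(x_k))\\
\mathit{build}_\rho(\hat c(x_1,\dots,x_k))\to
  c(\mathit{build}_{\rho_1}(x_1),\dots,\mathit{build}_{\rho_k}(x_k))\\
\mathit{any}\to\mathit{Bot}\qquad\qquad
\mathit{any}\to\hat c(\mathit{any},\dots,\mathit{any})\\[3pt]
g(x)\to\mathit{emit}(\mathit{quote}_\sigma(x),\mathit{any})\\
\mathit{emit}(u,v)\to\mathit{build}_\tau(v)\Leftarrow
  u==u,\ v==v,\ \mathit{test}(u,v)==\True
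\end{array}
\]
These finitely many rules are left-linear and regular. They are well-typed for
the evident monomorphic declarations.

By induction on codes, the total values of $\mathit{quote}_\rho(x)$ are exactly
the codes $\code s$ with $s\in D_\rho$ and $s\leqc x$. Indeed,
$\hat c(u_1,\dots,u_k)$ is such a value iff $x$ is above some
$c(x_1,\dots,x_k)$ for which each $u_i$ is a total value of
$\mathit{quote}_{\rho_i}(x_i)$. By induction on $t\in D_\rho$, the values of
$\mathit{build}_\rho(\code t)$ are exactly the terms below $t$; for $t=\bot$, no
rule applies. The total values of $\mathit{any}$ are all the ground total codes.

The first two conditions of $\mathit{emit}$ force $u$ and $v$ to be total. Hence
the values of $g(x)$ are the terms below some $t$ such that $(s,t)\in F$ for
some $s\leqc x$. Since $F$ is a mapping, both assertions follow.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:proj}]
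Fix $n$ such that $|s|\le n$ for all $s\in A$. We first define an operation on
open multisets of unary data, then the projection, and finally examine its
image.

\smallskip\noindent
\emph{Open multisets over a unary type $\rho$.}
The order on $D_\rho$ is the prefix order of a finitely branching tree with root
$\bot$. For an open multiset $M$, let $N_M(u)$ count the elements of $M$ above
$u$. Then $M\leqc M'$ iff $N_M\le N_{M'}$ pointwise. Necessity is clear from
Lemma~\ref{lem:order}(b). For sufficiency, take a family $S$ of element
occurrences of $M$, and let $u_1,\dots,u_k$ be its distinct minimal values. The
subtrees above these values are disjoint. So the number of elements of $M'$ that
lie above some member of $S$ is
$\sum_jN_{M'}(u_j)\ge\sum_jN_M(u_j)\ge|S|$. Hall's marriage theorem supplies the
required injection.

The functions $N_M$ are exactly the finitely supported functions
$N:D_\rho\to\mathbb N$ such that $N(u)$ is at least the sum of $N$ over the
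children of $u$. The difference is the multiplicity of $u$. This class is closed
under pointwise minimum. Thus open multisets have binary meets, and each has
only finitely many open multisets below it.

It follows that the open multisets with at most $n$ elements that lie below $M$
have a least upper bound $\lambda(M)$ among open multisets. It is the meet of
those of their upper bounds that lie below $M$. The operation $\lambda$ is
monotonic, satisfies $\lambda(M)\leqc M$, and fixes $M$ if $M$ has at most $n$
elements. It is idempotent, because $M$ and $\lambda(M)$ are above the same open
multisets with at most $n$ elements.

\smallskip\noindent
\emph{The projection.}
We define $\pi_d$ on all types reached by $\sigma$, by recursion on $d$. Put
$\pi_0(x)=\bot$. On a free datatype, put $\pi_{d+1}(\bot)=\bot$ and
$\pi_{d+1}(c(x_1,\dots,x_k))=c(\pi_d(x_1),\dots,\pi_d(x_k))$. On a collection,
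$\pi_{d+1}$ performs these steps:
\begin{itemize}
\item[(1)] if it is a set, reduce it;
\item[(2)] apply $\pi_d$ to each element;
\item[(3)] if there are more than $n$ elements, replace the tail by $\bot$;
\item[(4)] if the result is an open multiset over a unary type, apply $\lambda$.
\end{itemize}
By induction, $\pi_d(x)\leqc x$, and $\pi_d$ fixes all terms of size at most
$\min(d,n)$. On a unary type, $\pi_d$ fixes exactly the terms of size at most
$d$, and these form a downward closed set. We check monotonicity and idempotence
by induction on $d$. Only collections need an argument.

Let $y\leqc x$, and let $y',x'$ be the results of steps (1)--(3). After step (1),
Lemma~\ref{lem:order} gives a map $h$ from the elements of $y$ to those of $x$.
It still relates the elements correctly after step (2). If $y'$ is closed, it has
at most $n$ elements, $x$ is closed and $h$ is onto, so $x'$ is closed too. In
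every case, therefore, $y'\leqc x'$. Step (4) applies to both terms, to neither,
or to $y'$ alone, and each possibility preserves the inequality.

For idempotence, note that all elements of $\pi_{d+1}(x)$ are fixed by $\pi_d$.
When step (4) is used, this follows from the downward closure just noted. Also,
$\pi_{d+1}(x)$ has at most $n$ elements if it is closed. A second application of
steps (1)--(3) therefore returns an equivalent term. So does step (4), since
$\lambda$ is idempotent. Hence $\pi=\pi_n$ is a projection that fixes all members
of $A$.

\smallskip\noindent
\emph{The image.}
We use induction on $d$ once more. Well-quasi-orders are preserved by subsets,
monotonic images, finite unions and finite products. This handles free datatypes,
and also closed collections, which have at most $n$ elements. By Higman's lemma
\cite{Hig52}, the finite sequences over a well-quasi-order are
well-quasi-ordered, where one sequence precedes another if it is termwise below a
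subsequence of it. By Lemma~\ref{lem:order}, this relation between sequences of
elements implies $\leqc$ between the open collections. So the image of $\pi_d$ is
well-quasi-ordered.

If $\sigma$ is tame, the same induction gives finiteness modulo $\eqc$. Free
datatypes and closed collections are immediate. By Lemma~\ref{lem:order}(c), an
open set is determined up to $\eqc$ by the set of equivalence classes of its
elements, and there are finitely many such sets. Every multiset type reached by
$\sigma$ has unary elements, so each open multiset in the image of $\pi_{d+1}$ is
some $\lambda(M)$ where the elements of $M$ have size at most $d$. This term is
determined by the set of open multisets with at most $n$ elements that lie below
$M$. Their elements also have size at most $d$, so there are again finitely many
possibilities.
\end{proof}

\end{document}
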